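# NullSGD: Byzantine SGD with No Honest Worker and No Auxiliary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed stochastic optimization in which every worker may be an attacker and the server holds no trusted data. An attacker multiplies its stochastic gradient by an unknown matrix, so it can flip, rescale, permute or rotate coordinates. We give an algorithm, NullSGD, whose iterates are exactly the same for every invertible matrix. It has no step size. On convex objectives with a bounded initial sublevel set, it satisfies the bound known for AdaGrad with correct gradients.

A matching lower bound determines the minimax error. Scalar and per-coordinate attacks cost only a constant factor, while an arbitrary linear attack in dimension $d$ multiplies the number of rounds by $\Theta(d)$. An auxiliary dataset does not improve the rate until it is large enough to train on by itself. A second algorithm finds stationary points of smooth non-convex objectives at the $O(T^{-1/2})$ rate of SGD. We also treat workers with different attacks, and attacks that change adaptively over time.

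## 1 Introduction

A server that trains a model from its workers' gradients must allow for some of those gradients being false. Most defenses rely on an honest majority [2–6]. Without one, the usual remedy is to keep a trusted dataset at the server and use it to find the honest workers [7–9].

Regatti, Chen and Gupta [1] observed that attackers can be useful too. Their algorithm ByGARS++ gives each worker a reputation score that may be negative, so it can train even when all workers reverse their gradients. Its convergence theorem gives no rate, and it assumes:

- a scalar multiplier with a fixed distribution for each worker;
- a strongly convex loss and bounded iterates;
- an unbiased gradient at the server in every round.

A server with such gradients could run SGD alone. The authors leave attacks that treat each coordinate differently as future work.

We ask how much can be learned from the attackers' messages alone. Suppose the server receives $h_t=Ag_t$, where $g_t$ is a stochastic gradient and $A$ is unknown. Per-coordinate sign flips already give $2^d$ possible attacks. The server has no loss values with which to test a guess. In general $A$ cannot even be identified: for a quadratic loss, the mean message depends on $A$ and the Hessian only through their product.

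Our starting point is that the server does not need $A$. For every $A$ and $u$, the regret $\sum_t\langle A^{-1}h_t,w_t-u\rangle$ is a linear function of the two observable sums $\sum_t h_tw_t^\top$ and $\sum_t h_t$. Side by side, these sums form a $d\times(d+1)$ matrix, which always has a null vector. We read this vector as the homogeneous coordinates of the next query. The next increment of the matrix is then orthogonal to the matrix, whatever the worker replies. The matrix therefore grows like $\sqrt T$, and the regret is controlled for all attacks at once.

**Table 1.** Minimax error after $T$ rounds without auxiliary data, up to constants and in units of $GD$. Here $G$ bounds the gradients and $D$ is the radius of the initial sublevel set.

| Attack | Blocks (Section 3) | Norm defining $D$ | One attacker | One honest worker |
|---|---|---|---|---|
| Scalar multiplier [1] | one, $1\times d$ | $\ell_2$ | $\sqrt{1/T}$ | $\sqrt{1/T}$ |
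| A multiplier per coordinate | $d$, each $1\times1$ | $\ell_\infty$ | $\sqrt{d/T}$ | $\sqrt{d/T}$ |
| Mixing the rows of each layer | $J$, each $k\times c$, $k\le c$ | spectral | $\sqrt{Jk/T}$ | $\sqrt{Jk/T}$ |
| Any invertible linear map | one, $d\times1$ | $\ell_2$ | $\sqrt{d/T}$ | $\sqrt{1/T}$ |

**Our Contributions:**

1. We give an exactly invariant algorithm with a finite-time guarantee for non-smooth convex losses. The guarantee does not depend on the attack, not even on its condition number (Theorems 1 and 2).
2. We determine the minimax error up to a constant, for every size of auxiliary dataset (Theorem 3).
3. For non-convex losses, we show that a reputation matrix can be learned without auxiliary data (Theorem 4).
4. With several workers, training is possible exactly when their matrices have no common null vector. After a fixed number of calibration rounds, $m$ attackers with invertible matrices reduce the variance by a factor of order $m$ (Theorem 5).
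5. We tolerate adaptive attacks with total drift $o(T)$, with optimal dependence on the drift (Theorem 6).

## 2 Related Work

**Byzantine SGD (honest majority):** Robust aggregation and its rates are studied in [2–5]. Bernstein et al. [6] allow coordinate-wise multipliers that may change in every round, but only for a minority of workers. Zhang and Cutkosky [10] consider a single corrupted gradient stream and pay for the total amount of corruption. In our setting that amount is linear in $T$.

**Byzantine SGD (arbitrary number of adversaries):** Zeno [7], FLTrust [8] and Bant [9] use trusted data to suppress harmful messages. They address more general attackers than our main theorems do, but they rely on that data and on the remaining honest workers. The closest work is [1], from which we take the multiplicative attack model and the aim of learning from attackers. We know of no earlier convergence rate for general convex losses under an unknown invertible distortion of all gradients.

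**Unknown gains and invariance:** Adaptive control handles an unknown sign or gain matrix by searching through gains [11, 12], with asymptotic guarantees. Smooth root-finding problems can be approached by estimating the Jacobian [13]. Our update resembles Broyden's method [14], which also queries the root of an affine model and corrects that model by a low-rank term. Online Newton methods can be invariant under a change of variables [15]. That is a different property, since the iterates are then transformed along with the gradients.

**Tools:** The quantity in our upper bound is the one in the regret bounds of AdaGrad [16] and its structured variants [17]. Choosing an action that cancels the cross term in a squared norm goes back to Blackwell [18]. It also underlies fixed-point methods for swap regret [19] and defensive forecasting [20]. Our contribution is to use it in homogeneous coordinates, where a suitable action exists without any knowledge of orientation.

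The lower bound builds on the hidden Haar argument of Dereziński, Epperly and Meyer [21], and on rarely informative oracles as in [22]. The non-convex method learns a matrix by online gradient ascent [23], much as [24] learns a preconditioner from correct gradients.

## 3 Problem setup

The server wants to minimize $F(w)=\mathbb E f(w,\xi)$. We write $w_*$ for a minimizer, $\Delta(w)=F(w)-F(w_*)$, and $\nabla F$ for a fixed measurable choice of subgradient.

To cover all rows of Table 1 together, we arrange the parameters as a block-diagonal matrix. Let $\mathcal W$ be the space of block-diagonal matrices with blocks of sizes $k_j\times c_j$, for $j=1,\dots,J$. Let $\mathcal A$ be the space of block-diagonal matrices with blocks of sizes $k_j\times k_j$. An attack is a matrix $A\in\mathcal A$ acting on $\mathcal W$ by left multiplication. The server knows the block sizes. A single $d\times1$ block places no restriction on $A$. Put

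$$d=\sum_jk_jc_j,\qquad K=\sum_jk_j,\qquad K_0=\sum_j\min(k_j,c_j).$$

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

In round $t$ the server sends $w_t\in\mathcal W$ and receives $h_t\in\mathcal W$. The $\sigma$-algebra $\mathcal F_t$ contains everything up to and including the choice of $w_t$. Until Section 6 there is one worker, and it is an attacker.

## 4 Algorithm

### 4.1 NullSGD

The only parameter is a radius $R$.

> **Algorithm 1: NullSGD**
>
> Set $B=0\in\mathcal A$ and $C=0\in\mathcal W$. For $t=1,\dots,T$:
>
> 1. Find $z_t\in\mathcal W$ and $\lambda_t\ge0$ with $Bz_t+\lambda_tC=0$ and $\max\{\|z_t\|_{\rm op},\lambda_t\}=1$.
> 2. Send $w_t=Rz_t$ and receive $h_t$.
> 3. Set $B\leftarrow B+h_tz_t^\top$ and $C\leftarrow C+\lambda_th_t$.
>
> Return $\bar w_T=\frac1T\sum_tw_t$.

Step 1 has $d$ homogeneous linear equations in $d+1$ unknowns, so it is always feasible. We select a solution as follows.

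- If $Bx=-C$ is solvable, take its least-norm solution and set $\lambda_t=1/\max\{1,\|x\|_{\rm op}\}$ and $z_t=\lambda_tx$.
- Otherwise $B$ is singular. Set $\lambda_t=0$ and choose $z_t$ by a fixed measurable rule that depends only on $\ker B$.

A round takes $O(\sum_jk_j^2(k_j+c_j))$ arithmetic operations. For scalar and per-coordinate attacks this is $O(d)$, as for SGD.

### 4.2 SelfRep: reputation without auxiliary data

For non-convex losses we keep a reputation matrix $q\in\mathcal A$ and descend along $-qh$. In place of trusted data, the server uses the knowledge that the loss at distance $R$ exceeds the initial loss. When $q$ nearly ignores some direction, this fact shows that $q$ is wrong. One probe along that direction then supplies a correction.

> **Algorithm 2: SelfRep** (parameters $R,G,\chi,\tau,\alpha,\eta$)
>
> Set $w_1=0$ and $q_1=0$. For $t=1,\dots,T$:
>
> 1. If $\sigma_{\min}(q_t)<\tau$, **probe**. Choose a rank-one $v\in\mathcal W$ with $\|v\|=1$ and $\|q_t^\top v\|<\tau$. Draw $s$ uniformly from $[0,1]$ and obtain a reply $h_t'$ at $sRv$. Set $p_t=\chi Gv$ and $w_{t+1}=w_t$.
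> 2. Otherwise, **descend**. Obtain two successive replies $h_t,h_t'$ at $w_t$. Set $p_t=-q_th_t$ and $w_{t+1}=w_t+\eta p_t$. If $\|w_{t+1}\|_{\rm op}>R$, replace $w_{t+1}$ by $0$.
> 3. Let $q_{t+1}$ be the Euclidean projection of $q_t+\alpha p_th_t'^\top$ onto $\{q\in\mathcal A:\|q\|_{\rm op}\le\chi\}$.

In step 1 one can take $v=xe^\top$. Here $x$ is a left singular vector of a block of $q_t$ with singular value below $\tau$, and $e$ indexes a column of the same block of $\mathcal W$.

## 5 Convergence of NullSGD and SelfRep

**Assumption 1.** $F$ is convex, every $w$ with $F(w)\le F(0)$ satisfies $\|w\|_{\rm op}\le D$, and $R\ge3D>0$.

A finite $D$ exists for every convex function with a nonempty bounded set of minimizers, and so for every strongly convex function. Note that $D$ bounds the whole initial sublevel set, which may be much larger than $\|w_*\|_{\rm op}$.

**Assumption 2.** There is an invertible $A\in\mathcal A$ such that, for any query with $\|w_t\|_{\rm op}\le R$, the matrix $g_t=A^{-1}h_t$ satisfies

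$$\mathbb E[g_t\mid\mathcal F_t]=\nabla F(w_t),\qquad \mathbb E[\|g_t\|^2\mid\mathcal F_t]\le G^2. \tag{1}$$

Only the mean of the message has to be linear in the gradient. The attacker may draw a fresh independent multiplier with mean $A$ in each round, as in [1], and may add zero-mean noise. Both effects are absorbed into $G$.

Define the AdaGrad quantity

$$\mathcal G_T=\operatorname{tr}\Big[\Big(\sum_{t\le T}g_tg_t^\top\Big)^{1/2}\Big]\le\Big(K\sum_{t\le T}\|g_t\|^2\Big)^{1/2}. \tag{2}$$

The inequality is Cauchy–Schwarz applied to the $K$ eigenvalues. Our first theorem is deterministic.

**Theorem 1.** Let $A\in\mathcal A$ be invertible and run NullSGD on messages $h_t=Ag_t$.

(a) If $g_t=\nabla f(w_t,\xi_t)$ for a fixed sequence $(\xi_t)$, then the iterates do not depend on $A$.

(b) For every sequence $(g_t)$ and every $u\in\mathcal W$,

$$\sum_{t\le T}\langle g_t,w_t-\lambda_tu\rangle\le\sqrt{2(R^2+\|u\|_{\rm op}^2)}\;\mathcal G_T .$$

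**Theorem 2.** Under Assumptions 1 and 2, NullSGD satisfies

$$\mathbb E\,\Delta(\bar w_T)\le\frac{3R\,\mathbb E\,\mathcal G_T}{T}\le3RG\sqrt{\frac KT},$$

and $\Delta(\bar w_T)\to0$ almost surely. If also $\nabla F$ is $L$-Lipschitz and $\mathbb E[\|g_t-\nabla F(w_t)\|^2\mid\mathcal F_t]\le\sigma^2$, then

$$\mathbb E\,\Delta(\bar w_T)\le\frac{18KLR^2}{T}+6R\sigma\sqrt{\frac KT}.$$

To state optimality, consider servers that make $T$ queries anywhere in $\mathcal W$ and receive $A\nabla f(w_t,\xi_t)$. They also hold $n$ independent auxiliary samples, with complete access to those samples' loss functions. Let $\mathcal E(T,n)$ be the smallest worst-case value of $\mathbb E\,\Delta(\hat w)$ that such a server can achieve with its output $\hat w$.

The worst case is over invertible $A\in\mathcal A$ and over convex losses that satisfy the sublevel condition of Assumption 1 and $\mathbb E\|\nabla f(w,\xi)\|^2\le G^2$ for all $w$. Define $\mathcal E_{\rm honest}(T,n)$ in the same way with $A=I$.

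**Theorem 3.** Suppose all blocks have the same size, $T\ge K$ and $n\ge0$. With $K_0/0=\infty$,

$$\frac{GD}{32}\min\Big\{\sqrt{\frac KT},\sqrt{\frac{K_0}n}\Big\}\le\mathcal E(T,n)\le9GD\min\Big\{\sqrt{\frac KT},\sqrt{\frac{K_0}n}\Big\}.$$

The lower bound holds even if $A$ is known to be orthogonal. Moreover,

$$\frac{GD}{32}\sqrt{\frac{K_0}{T+n}}\le\mathcal E_{\rm honest}(T,n)\le GD\sqrt{\frac{K_0}{T+n}}.$$

Without auxiliary data, the attack therefore multiplies the number of rounds by $\Theta(K/K_0)$. With auxiliary data, it is optimal up to a constant either to ignore that data or to ignore the worker.

The last result of this section does not need convexity.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz and $\Delta(0)\le\Delta_0$, where $L,\Delta_0>0$. For some $\gamma>0$, we have $F(w)\ge F(0)+\gamma$ whenever $\|w\|_{\rm op}\ge R$.

**Theorem 4.** Let Assumptions 2 and 3 hold with $\|A\|_{\rm op}\le1$ and $\|A^{-1}\|_{\rm op}\le\chi$. Run SelfRep with

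$$\tau=\frac{\gamma}{2RG},\qquad\alpha=\frac1{G^2}\sqrt{\frac KT},\qquad\eta=\frac1{\chi G}\sqrt{\frac{2\Delta_0}{LT}}.$$

It makes at most $2T$ queries, and

$$\frac1T\sum_{t\le T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{\chi^2}{\tau^2}\cdot\frac{\chi G\sqrt{2L\Delta_0}+\chi^2G^2\sqrt K}{\sqrt T}.$$

For sign flips, permutations and rotations, $\chi=1$. We prove Theorems 1 and 2 here and Theorems 3 and 4 in the appendix.

**Proof of Theorem 1.** Let $M_t=[B,\;C]$ be the state after round $t$, and let $N_t=A^{-1}M_t$. Then

$$N_0=0,\qquad N_t=N_{t-1}+g_t\,[z_t^\top,\;\lambda_tI].$$

Multiplying $[B,\;C]$ on the left by an invertible matrix changes neither $\ker B$ nor the solution set of $Bx=-C$. Hence $(z_t,\lambda_t)$ is a function of $N_{t-1}$ that does not involve $A$. Part (a) follows by induction.

Step 1 gives $N_{t-1}[z_t^\top,\;\lambda_tI]^\top=0$. Both cross terms in $N_tN_t^\top$ therefore vanish, and

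$$N_tN_t^\top=N_{t-1}N_{t-1}^\top+g_t(z_t^\top z_t+\lambda_t^2I)g_t^\top\preceq N_{t-1}N_{t-1}^\top+2g_tg_t^\top .$$

Summing over $t$ and using monotonicity of eigenvalues, we obtain

$$\|N_T\|_*\le\sqrt2\,\mathcal G_T. \tag{3}$$

Let $Y=[RI,\;-u]$, so that $\|Y\|_{\rm op}^2=R^2+\|u\|_{\rm op}^2$. Since $w_t=Rz_t$,

$$\langle g_t,w_t-\lambda_tu\rangle=\big\langle g_t[z_t^\top,\;\lambda_tI],\,Y\big\rangle. \tag{4}$$

The sum in (b) is thus $\langle N_T,Y\rangle\le\|N_T\|_*\|Y\|_{\rm op}$. ∎

**Proof of Theorem 2.** In Theorem 1 the comparator is shrunk by the factor $\lambda_t$. The following lemma shows that this costs at most a factor of two.

**Lemma 1.** Under Assumption 1, $\langle\nabla F(w_t),w_t-\lambda_tw_*\rangle\ge\frac12\Delta(w_t)$ for every $t$.

*Proof.* By convexity,

$$\langle\nabla F(w_t),w_t-\lambda_tw_*\rangle\ge F(w_t)-F(\lambda_tw_*)\ge\Delta(w_t)-(1-\lambda_t)\Delta(0).$$

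This settles the case $\lambda_t=1$. If $\lambda_t<1$, then $\|w_t\|_{\rm op}=R\ge3D$. Since $\|w_*\|_{\rm op}\le D$, the midpoint $y=(w_t+w_*)/2$ has $\|y\|_{\rm op}\ge D$. Assumption 1 and continuity give $F(y)\ge F(0)$. Hence $\Delta(w_t)\ge2\Delta(y)\ge2\Delta(0)$, which proves the claim. ∎

Let $\zeta_t=\langle\nabla F(w_t)-g_t,\,w_t-\lambda_tw_*\rangle$. These are martingale differences with uniformly bounded second moments. Apply Lemma 1 and Theorem 1(b) with $u=w_*$. Since $2\sqrt{2(R^2+D^2)}\le3R$,

$$\sum_{t\le T}\Delta(w_t)\le3R\,\mathcal G_T+2\sum_{t\le T}\zeta_t. \tag{5}$$

Taking expectations and using (2) and Jensen's inequality proves the first bound.

The martingale strong law gives $T^{-1}\sum_{t\le T}\zeta_t\to0$ almost surely. The series $\sum_t\|g_t\|^2/t^2$ has finite mean, so it converges almost surely. Kronecker's lemma and (2) then give $\mathcal G_T/T\to0$. By (5) and convexity, $\Delta(\bar w_T)\to0$ almost surely.

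In the smooth case, $\|\nabla F(w)\|^2\le2L\Delta(w)$. Let $e=T^{-1}\sum_t\mathbb E\,\Delta(w_t)$, which is finite because the queries are bounded. Then (2) and (5) give

$$e\le3R\sqrt{\frac{K(2Le+\sigma^2)}T}\le\frac e2+\frac{9KLR^2}T+3R\sigma\sqrt{\frac KT}.$$

Rearranging completes the proof. ∎

## 6 Other attack mechanisms

### 6.1 Workers with different attacks

Suppose the server broadcasts $w_t$ to $m$ workers. Worker $i$ returns $h_{t,i}$ with conditional mean $A_i\nabla F(w_t)$, where $A_i\in\mathcal A$ may be singular. Conditional second moments are bounded uniformly over queries with $\|w_t\|_{\rm op}\le R$. The server chooses reputation matrices $q_i\in\mathcal A$ and runs NullSGD on

$$h_t=\sum_iq_ih_{t,i}.$$

The reputations need not be accurate. As long as $\sum_iq_iA_i$ is invertible, errors in them affect only the variance.

For calibration, let $v$ be uniform on the sphere $\{v\in\mathcal W:\|v\|=R\}$, and put $\Gamma=\mathbb E[\nabla F(v)v^\top]$.

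**Theorem 5.** Let Assumption 1 hold.

(a) Suppose $\bigcap_i\ker A_i=\{0\}$. If the $q_i$ are drawn once, with independent standard Gaussian entries in their blocks, then $\Delta(\bar w_T)\to0$ almost surely. If the intersection is nonzero, no algorithm without auxiliary data converges on all such objectives.

(b) Suppose each $A_i$ is invertible and each $g_{t,i}=A_i^{-1}h_{t,i}$ satisfies (1). Suppose also that, given $\mathcal F_t$, these are independent with variance at most $\sigma^2$. Then $s_0=\sigma_{\min}(\Gamma)$ is positive, and $s_0\ge\mu R^2/d$ if $F$ is $\mu$-strongly convex. Broadcast $N\ge16mG^2R^2/(\delta s_0^2)$ independent copies $v_1,\dots,v_N$ of $v$, and set

$$q_i=\frac1m\Big(\frac1N\sum_{s\le N}h_{s,i}v_s^\top\Big)^{-1}.$$

With probability at least $1-\delta$, these inverses exist and the later aggregates satisfy Assumption 2 with variance at most $4\sigma^2/m$ (and $G^2$ replaced by $G^2+4\sigma^2/m$).

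Part (a) covers the attack model of [1], in which $A_i=\kappa_iI$ and some $\kappa_i\ne0$. The averaged iterates thus converge in that model without auxiliary data, strong convexity or an assumption that the iterates stay bounded. For smooth $F$, part (b) and Theorem 2 give, after successful calibration,

$$\mathbb E\,\Delta(\bar w_T)\le\frac{18KLR^2}T+12R\sigma\sqrt{\frac K{mT}}.$$

### 6.2 Attacks that change over time

Now let a single worker send $h_t=A_tg_t$, where $g_t$ satisfies (1). The worker may choose $A_t\in\mathcal A$ after seeing $g_t$ and the whole past. We require that on every sample path

$$\|A_t\|_{\rm op}\le1,\qquad\|A_t^{-1}\|_{\rm op}\le\chi,\qquad\sum_{t<T}\|A_{t+1}^{-1}-A_t^{-1}\|_{\rm op}\le V.$$

**Theorem 6.** Let Assumption 1 hold and let $V>0$. Run NullSGD, resetting $B$ and $C$ to zero whenever the sum of $\|h_t\|^2$ since the last reset exceeds $\theta=\chi TG^2/V$. Then

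$$\mathbb E\,\Delta(\bar w_T)\le3RG\sqrt{\frac KT}\,\big(\chi+2\sqrt{\chi V}\big).$$

For $d=1$, $\chi=1$ and $V\le8T$, every algorithm without auxiliary data has worst-case expected error at least $\frac18GD\sqrt{V/T}$.

### 6.3 Mixed attacks

Finally, let some workers satisfy Assumption 2, each with its own matrix, while the rest behave arbitrarily. The server runs a separate copy of NullSGD with each worker and obtains candidates $\bar w_{T,1},\dots,\bar w_{T,m}$. Put $\varepsilon_T=3RG\sqrt{K/T}$.

**Corollary 1.** Let Assumption 1 hold.

(a) Suppose $F$ is $\mu$-strongly convex and the arbitrary workers form a fraction $\beta<1/2$. Then the geometric median $\hat w$ of the candidates satisfies

$$\mathbb E\|\hat w-w_*\|^2\le\frac{8\varepsilon_T}{\mu(1-2\beta)^2}.$$

(b) Suppose at least one worker satisfies Assumption 2 and $f(w,\xi)\in[0,1]$ for $\|w\|_{\rm op}\le R$. Let $\hat w$ be the candidate with least loss on $n$ auxiliary samples that are independent of the run. Then

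$$\mathbb E\,\Delta(\hat w)\le\varepsilon_T+\sqrt{\frac{\log m}{2n}}.$$

*Proof.* Part (a) uses the standard argument for the geometric median (see [25]). Let $S$ be the set of workers satisfying Assumption 2. Optimality of $\hat w$ and the triangle inequality give

$$(1-2\beta)m\|\hat w-w_*\|\le2\sum_{i\in S}\|\bar w_{T,i}-w_*\|.$$

Square this, and apply Cauchy–Schwarz, $\|w-w_*\|^2\le2\Delta(w)/\mu$ and Theorem 2.

For (b), let $\hat F$ be the auxiliary loss and fix $i\in S$. Then

$$F(\hat w)\le\hat F(\bar w_{T,i})+\max_l(F-\hat F)(\bar w_{T,l}).$$

The first term has mean $\mathbb EF(\bar w_{T,i})$. By Hoeffding's lemma, the maximum has mean at most $\sqrt{\log m/(2n)}$. ∎

## 7 Conclusion

Neither an honest worker nor an auxiliary dataset is needed to train against invertible linear attacks. For convex losses one algorithm is invariant under all of them and is minimax optimal.

Some restriction on the attack is unavoidable without trusted data, since workers who all report gradients of another loss cannot be told from honest ones. Label flipping by every worker is an example. We have not shown that the dependence on $K$, $\chi$ and $\tau$ in Theorem 4, or the calibration length in Theorem 5, is optimal. We also do not know whether the sublevel condition can be replaced by a bound on $\|w_*\|_{\rm op}$ alone. We have not evaluated the algorithms experimentally.

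## Appendix A. Proof of Theorem 3

**Upper bounds.** Theorem 2 with $R=3D$ gives error $9GD\sqrt{K/T}$. Since $\|w_*\|\le D\sqrt{K_0}$, averaged SGD with $N$ correct stochastic gradients has error at most $GD\sqrt{K_0/N}$. Take $N=n$, or $N=T+n$ when the worker is honest.

**Lower bounds.** Let the blocks be $k\times c$ and put $r=\min(k,c)$, so that $K=Jk$ and $K_0=Jr$. We prove the following claim for all $T,n\ge0$.

*If $p\in(0,1]$ satisfies $Tp\le K/16$ and $np\le K_0/16$, then $\mathcal E(T,n)\ge GD\sqrt p/8$.*

Taking $p=\frac1{16}\min\{K/T,K_0/n\}$ gives the first lower bound. An honest worker can be simulated with $T$ further auxiliary samples, so $\mathcal E_{\rm honest}(T,n)\ge\mathcal E(0,T+n)$. Taking $p=K_0/(16(T+n))$ then gives the second.

*The instance.* Let the blocks $A^1,\dots,A^J$ of $A$ be independent Haar-distributed orthogonal matrices. For $l\le r$ put $u^j_l=\frac D2(A^j)^\top e_l$. Write $w^j$ for the $j$th block of $w$, and let $a=G\sqrt p/2$. A sample loss is:

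- identically zero, with probability $1-p$;
- $\frac{2a}p(\|w\|_{\rm op}-D/2)_+$, with probability $p/2$;
- $\frac{2a}p\|w^je_l-u^j_l\|$ for a uniformly random pair $(j,l)$, with probability $p/2$.

Each nonzero loss is convex and $(2a/p)$-Lipschitz. The second moment of the gradient is therefore at most $4a^2/p=G^2$. The population loss is

$$F(w)=a\Big(\|w\|_{\rm op}-\frac D2\Big)_++\frac a{K_0}\sum_{j\le J}\sum_{l\le r}\|w^je_l-u_l^j\|.$$

It vanishes at $w^j=[u_1^j,\dots,u_r^j,0,\dots,0]$, which has operator norm $D/2$. Also $F(0)=aD/2$, and $F(w)>aD/2$ whenever $\|w\|_{\rm op}>D$. So the sublevel condition holds. We bound the average error over this random instance, and may therefore assume that the server is deterministic.

*What the server learns.* Tell the server the type and indices of every sample. An auxiliary loss is then determined by at most one vector $u_l^j$, which we reveal at the start.

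Each nonzero worker sample produces a message determined by one product $A^jx$, where $x$ is known to the server:

- For the second type, take the subgradient to be zero or a multiple of $xy^\top$. Here $(x,y)$ is a top singular pair of a block of the query with largest norm.
- For the third type, take $x=w^je_l$. The only possibly nonzero column of the message is $2a/p$ times the normalization of $A^jx-\frac D2e_l$. It is zero if that vector is zero.

We reveal this product as well. Let $s_j$ and $N_j$ count the vectors and products revealed in block $j$. Then

$$\sum_j\mathbb Es_j\le\frac{np}2,\qquad\sum_j\mathbb EN_j\le Tp .$$

At any time, let $V_j$ be the span of the revealed vectors $u_l^j$ and the vectors $x$ used so far in block $j$. Let $Y_j=A^jV_j$. The server knows $A^j$ on $V_j$.

Given everything revealed, the blocks are independent, and $A^j$ restricted to $V_j^\perp$ is a uniformly random isometry onto $Y_j^\perp$. This holds initially by invariance of Haar measure. It persists because each new $x$ is determined by what has already been revealed. Conditioning a uniform isometry on the image of one vector leaves it uniform on the orthogonal complement. This is the hidden Haar property of [21].

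*Progress is slow.* With $P$ denoting orthogonal projection, define

$$\phi_j=\frac1r\sum_{l\le r}\|P_{Y_j}e_l\|^2\in[0,1].$$

Initially $\phi_j\le s_j/r$. A product either leaves $Y_j$ unchanged or adds a uniformly random unit vector from $Y_j^\perp$. The conditional expected increase of $\phi_j$ is therefore at most $2/k$ while $\dim Y_j\le k/2$. The dimension can exceed $k/2$ only if $s_j+N_j>k/2$. By Markov's inequality, at the end of the run,

$$\mathbb E\phi_j\le\frac{\mathbb Es_j}r+\frac{2\,\mathbb EN_j}k+\mathbb P\Big(s_j+N_j>\frac k2\Big)\le\frac{3\,\mathbb Es_j}r+\frac{4\,\mathbb EN_j}k .$$

Hence $\phi=J^{-1}\sum_j\phi_j$ satisfies

$$\mathbb E\phi\le\frac{3np}{2K_0}+\frac{4Tp}K\le\frac12 .$$

*The final error.* Condition on everything revealed. The component of $u_l^j$ in $V_j$ is known. Its component in $V_j^\perp$ is symmetric about zero and has norm $\frac D2\|P_{Y_j^\perp}e_l\|$. Averaging over its two signs and using the triangle inequality shows that the conditional mean of $\|\hat w^je_l-u_l^j\|$ is at least

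$$\frac D2\|P_{Y_j^\perp}e_l\|\ge\frac D2\big(1-\|P_{Y_j}e_l\|^2\big).$$

Therefore $\mathbb E\,\Delta(\hat w)\ge\frac{aD}2(1-\mathbb E\phi)\ge aD/4=GD\sqrt p/8$. ∎

## Appendix B. Proof of Theorem 4

All queries satisfy $\|w\|_{\rm op}\le R$, and (1) gives $\|\nabla F\|\le G$ on that ball. For a rank-one unit $v$, it follows that $\gamma\le F(Rv)-F(0)\le RG$. Thus $\tau\le1/2$. Also $\chi\ge1$.

Put $X_t=p_th_t'^\top$, so that $\langle q,X_t\rangle=\langle p_t,qh_t'\rangle$. In both kinds of step, $\mathbb E\|p_t\|^2\le\chi^2G^2$, and $p_t$ is fixed before $h_t'$ is drawn. Hence $\mathbb E\|X_t\|^2\le\chi^2G^4$.

The matrix $A^{-1}$ belongs to the projection set, so

$$\|q_{t+1}-A^{-1}\|^2\le\|q_t-A^{-1}\|^2-2\alpha\langle A^{-1}-q_t,X_t\rangle+\alpha^2\|X_t\|^2 .$$

Summing and using $\|A^{-1}\|^2\le K\chi^2$ gives

$$\sum_{t\le T}\mathbb E\langle A^{-1}-q_t,X_t\rangle\le\frac{K\chi^2}{2\alpha}+\frac{\alpha T\chi^2G^4}2=\chi^2G^2\sqrt{KT}. \tag{6}$$

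Let $\mathbb E_t$ denote expectation given the history at the start of iteration $t$.

**Lemma 2.** In every iteration,

$$\mathbb E_t\langle A^{-1}-q_t,X_t\rangle\ge\frac{\tau^2}{\chi^2}\|\nabla F(w_t)\|^2+\frac{\mathbb E_tF(w_{t+1})-F(w_t)}\eta-\frac{L\eta\chi^2G^2}2 .$$

*Proof.* In a probe,

$$\mathbb E_t\langle A^{-1},X_t\rangle=\chi G\int_0^1\langle v,\nabla F(sRv)\rangle\,ds=\chi G\,\frac{F(Rv)-F(0)}R\ge2\tau\chi G^2 .$$

On the other hand, $\mathbb E_t\langle q_t,X_t\rangle=\chi G\,\mathbb E_t\langle q_t^\top v,h_t'\rangle\le\tau\chi G^2$. The difference is at least $\tau\chi G^2\ge(\tau/\chi)^2\|\nabla F(w_t)\|^2$. Since $w_{t+1}=w_t$, the claim follows.

In a descent step, apply (1) first to $h_t'$ and then to $h_t$. This gives

$$-\mathbb E_t\langle q_t,X_t\rangle=\|q_tA\nabla F(w_t)\|^2\ge\frac{\tau^2}{\chi^2}\|\nabla F(w_t)\|^2 .$$

By smoothness,

$$\mathbb E_t\langle A^{-1},X_t\rangle=\mathbb E_t\langle p_t,\nabla F(w_t)\rangle\ge\frac{\mathbb E_tF(w_t+\eta p_t)-F(w_t)}\eta-\frac{L\eta\chi^2G^2}2 .$$

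By Assumption 3, a reset to zero lowers the loss. So $F(w_t+\eta p_t)\ge F(w_{t+1})$, and adding the two bounds proves the lemma. ∎

Sum Lemma 2 over $t$, and use (6) and $F(w_{T+1})-F(0)\ge-\Delta_0$. We obtain

$$\frac{\tau^2}{\chi^2}\sum_{t\le T}\mathbb E\|\nabla F(w_t)\|^2\le\chi^2G^2\sqrt{KT}+\frac{\Delta_0}\eta+\frac{L\eta T\chi^2G^2}2 .$$

With the stated $\eta$, the last two terms add up to $\chi G\sqrt{2L\Delta_0T}$. ∎

## Appendix C. Proof of Theorem 5

**(a)** The determinant of $A=\sum_iq_iA_i$ is a polynomial in the entries of the $q_i$. It is nonzero at $q_i=A_i^\top$, because $\sum_iA_i^\top A_i$ is positive definite. So $A$ is almost surely invertible. Given the $q_i$, the aggregate satisfies Assumption 2 with some finite $G$, and Theorem 2 applies.

Conversely, a nonzero common kernel contains a nonzero vector supported on one block. There is then a nonzero $y\in\mathcal W$ with $\|y\|\le D/2$ and $A_iy=0$ for all $i$. The two objectives $\frac12\|w\pm y\|^2$ satisfy Assumption 1 and have different minimizers. With exact gradients, both produce the messages $A_iw$.

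**(b)** We first show that $\Gamma$ is invertible. Let $x$ be a unit vector supported on the rows of one block. Then

$$x^\top\Gamma x=\sum_y\mathbb E\big[\langle\nabla F(v),y\rangle\langle v,y\rangle\big],$$

where $y=xe^\top$ and $e$ ranges over the columns of that block.

Fix $y$ and let $v'=v-2\langle v,y\rangle y$. This reflection preserves the law of $v$. The term for $y$ therefore equals

$$\frac14\,\mathbb E\langle\nabla F(v)-\nabla F(v'),v-v'\rangle\ge\frac12\,\mathbb E\Big[F(v)+F(v')-2F\Big(\frac{v+v'}2\Big)\Big].$$

The last integrand is continuous and nonnegative. It is positive at $v=Ry$, because $F(\pm Ry)>F(0)$. Hence $x^\top\Gamma x>0$, and the block-diagonal matrix $\Gamma$ is invertible. Under strong convexity, the left side is at least $\mu\,\mathbb E\langle v,y\rangle^2=\mu R^2/d$. This gives the stated bound on $s_0$.

Let $\Gamma_i=N^{-1}\sum_sg_{s,i}v_s^\top$. The terms $g_{s,i}v_s^\top-\Gamma$ are martingale differences, so $\mathbb E\|\Gamma_i-\Gamma\|^2\le G^2R^2/N$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|\Gamma_i-\Gamma\|\le s_0/4$ for every $i$.

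On this event, define

$$U_i=\big(I+(\Gamma_i-\Gamma)\Gamma^{-1}\big)^{-1}=\Gamma\Gamma_i^{-1},\qquad\bar U=\frac1m\sum_iU_i .$$

Then $\|U_i-I\|_{\rm op}\le1/3$, and so $\|\bar U^{-1}U_i\|_{\rm op}\le\frac32\cdot\frac43=2$. Since $q_i=m^{-1}(A_i\Gamma_i)^{-1}$,

$$\sum_iq_ih_{t,i}=(\Gamma^{-1}\bar U)\,g_t,\qquad g_t=\frac1m\sum_i\bar U^{-1}U_i\,g_{t,i}.$$

The matrix $\Gamma^{-1}\bar U$ is invertible and is fixed after calibration. The conditional mean of $g_t$ is exactly $\nabla F(w_t)$. By independence, its conditional variance is at most $4\sigma^2/m$. ∎

## Appendix D. Proof of Theorem 6

**Upper bound.** Put $Q_t=A_t^{-1}$ and $Y=[RI,\;-w_*]$. Consider an epoch $E=\{a,\dots,b\}$ between resets. Let $M_t=[B,\;C]$ be its states, with $M_{a-1}=0$, and let $S_E=\sum_{t\in E}\|h_t\|^2$. By (4) and summation by parts,

$$\sum_{t\in E}\langle g_t,w_t-\lambda_tw_*\rangle=\langle Q_bM_b,Y\rangle-\sum_{t=a}^{b-1}\langle(Q_{t+1}-Q_t)M_t,Y\rangle .$$

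Apply (2) and (3) to the messages themselves. This gives $\|M_b\|_*\le\sqrt{2KS_E}$, and $\|M_t\|_*\le\sqrt{2K\theta}$ for $t<b$.

Let $S=\sum_{t\le T}\|h_t\|^2$. Every epoch except possibly the last has $S_E>\theta$, so $\sum_E\sqrt{S_E}\le\sqrt S+S/\sqrt\theta$. Summing over epochs,

$$\sum_{t\le T}\langle g_t,w_t-\lambda_tw_*\rangle\le\sqrt{2K(R^2+D^2)}\,\Big(\chi\sqrt S+\frac{\chi S}{\sqrt\theta}+V\sqrt\theta\Big).$$

This holds on every sample path, so $A_t$ may depend on $g_t$. Now take expectations and use (1), Lemma 1 and $\mathbb ES\le TG^2$. Substituting the value of $\theta$ gives the bound.

**Lower bound.** Let $p=V/(8T)$ and $a=G\sqrt p$. Take $F(w)=a|w-u|$ with $u$ uniform on $\{\pm D/2\}$. Let $g_t=(a/p)\operatorname{sign}(w_t-u)$ with probability $p$ and $g_t=0$ otherwise, where $\operatorname{sign}(0)=1$. The sublevel condition and (1) hold.

In each of the first $\lfloor V/2\rfloor$ rounds with $g_t\ne0$, the attacker sets $A_t=\operatorname{sign}(g_t)$. In all other rounds it keeps its previous sign. The drift is at most $V$.

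By Markov's inequality, with probability at least $3/4$ there are at most $V/2$ rounds with $g_t\ne0$. This event is independent of $u$, and on it the messages do not depend on $u$. For any fixed output, the errors for the two values of $u$ average to at least $aD/2$. The expected error is therefore at least $3aD/8\ge\frac18GD\sqrt{V/T}$. ∎
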